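# A condensation transition for nonlinear diffusion on hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The HyperND method of Prokopchik, Benson and Tudisco spreads labels over a hypergraph by taking a $p$-power mean on each hyperedge and rescaling the embedding after every step. The iteration is known to converge, but convergence does not say how far a label travels. Here, we answer this question for sparse, well-spread labels on hypergraphs of dimension $d>2$, for every $p>0$. The influence of a label is comparable to the linear Green function raised to the power $2/(p+1)$, whatever the local structure of the hypergraph. As a consequence, the rescaling causes a phase transition exactly when $d(3-p)>8$. Below a critical value of the mixing parameter, the embedding decays exponentially away from the labels. Above it, an explicit fraction of the embedding spreads over the whole hypergraph. In this second phase, the $(p+1)/2$-th power of the embedding is asymptotically a linear label spreading with reweighted labels, and with boundedly many labels the embedding determines the scores of weighted Poisson learning.

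## 1 Introduction

Label spreading classifies the nodes of a graph or hypergraph by mixing local averages with a few known labels [21, 22]. A parameter $\alpha<1$ weighs the two terms. The output is the Green function of a random walk killed with probability $1-\alpha$ at each step. For fixed $\alpha$, the influence of a label therefore decays exponentially, at a rate independent of the size of the data.

HyperND [16] changes this scheme in two ways. It replaces the average on each hyperedge by a $p$-power mean, and it rescales each iterate to have unit energy. The first change is a modeling choice, while the second is used to obtain convergence. We ask what the two do together: **how far does a label travel under HyperND?**

Here, we show that the answer is governed by the exponent

$$q=\frac{p+1}{2}.$$

The $q$-th power of the diffusion nearly satisfies a conservation law, on any hypergraph. Under a volume condition and a Poincaré inequality, we deduce that a label decays like $r^{-2(d-2)/(p+1)}$ at distance $r$, until killing or the finite volume takes over (Theorem 4.2).

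The rescaling turns out to choose the killing rate. The profile above is square summable precisely when $d(3-p)>8$. In that case the neighborhoods of the labels can hold only a bounded amount of energy. If $\alpha$ demands more, the killing rate drops to order $\rho^{(3-p)/4}$, where $\rho$ is the label rate, and the excess spreads over all nodes (Theorem 4.3). For $p\ge3$ this happens in no dimension.

Finally, when labels do travel far, the nonlinearity survives only through an entrywise power, a change of the killing rate, and one weight for each label (Theorem 4.4).

## 2 Problem set-up

Let $H=(V,E)$ be a finite connected hypergraph with $n$ nodes, weights $w_e>0$ and degrees $\delta_i=\sum_{e\ni i}w_e$. Write $D=\mathrm{Diag}(\delta_i)$ and fix $p>0$. For a nonnegative vector $z$ on $V$, put

$$z_e=\Big(\frac1{|e|}\sum_{i\in e}z_i^p\Big)^{1/p},\qquad (T_pz)_i=\frac1{\delta_i}\sum_{e\ni i}w_ez_e .$$

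The diffusion map and the normalization of [16] are

$$\mathcal L(F)=D^{1/2}T_p(D^{-1/2}F),\qquad \varphi(F)^2=4\sum_j\sum_e w_e\,(D^{-1/2}F_{:,j})_e^2,$$

where $T_p$ acts on each column. Given $\alpha\in(0,1)$ and an input $U$, HyperND iterates

$$G=\alpha\mathcal L(F^{(k)})+(1-\alpha)\frac{U}{\varphi(U)},\qquad F^{(k+1)}=\frac{G}{\varphi(G)}. \tag{1}$$

We write $\lambda=\alpha/(1-\alpha)$. The training set $\mathcal T$ is a disjoint union of nonempty classes $S_j$, and the label matrix $Y$ has columns $\mathbf 1_{S_j}$. We study the fixed point $F_\star$ of (1) for the label-only input $U=Y$, which is embedding (E1) in [16].

Let $X=V\sqcup E$ be the incidence graph, in which $i\sim e$ when $i\in e$. Denote its graph distance by $|x-y|$, its closed balls by $B(x,r)$ and its diameter by $\Lambda$. Fix $d>2$ and $A\ge1$. Throughout, we assume the following.

* **(H1)** The weights lie in $[A^{-1},A]$. The degrees in $X$ and the number of classes are at most $A$.
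* **(H2)** $A^{-1}r^d\le|B(x,r)|\le Ar^d$ for all $x$ and $1\le r\le\Lambda$.
* **(H3)** For every ball $B=B(x,r)$ and every function $v$, with mean $v_B$ on $B$,
$$\sum_{y\in B}(v_y-v_B)^2\le Ar^2\sum_{y\sim y'\in B(x,2r)}(v_y-v_{y'})^2 .$$

For graphs of bounded degree, (H2) and (H3) are stable under quasi-isometries [8]. They thus hold for all hypergraphs that look like a $d$-dimensional box or torus at large scales. No periodicity is required.

The constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $d,A,p$. In particular, $n\asymp|X|\asymp\Lambda^d$.

For $1\le L\le\Lambda$, a set of nodes is *$L$-separated* if its points are at mutual distance at least $L$. It is an *$L$-net* if, in addition, every point of $X$ is within distance $AL$ of it. If $\mathcal T$ is an $L$-net, the label rate is $\rho=|\mathcal T|/n\asymp L^{-d}$.

## 3 Background and related work

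### 3.1 Learning at low label rates

Laplacian learning degenerates when labels are scarce [15]. Thresholds for this effect are known for graph $p$-Laplacians [11, 19], and Poisson learning avoids it by treating labels as sources [4]. For hypergraphs, Shi and Burger [18], Shi [17], and Weihs, Bertozzi and Thorpe [20] obtain continuum limits of $p$-Laplace type on point clouds. The last paper also separates well-posed from ill-posed regimes.

In these works, $p$ is a power of differences between node values, and the relevant comparison is between $p$ and $d$. In HyperND, $p$ is a power of the values themselves, and there is a global normalization. Their results do not apply to it.

### 3.2 Nonlinear averaging and norm constraints

The closest antecedent of our linearization is due to Chatterjee [6]; see also [7]. He shows that smooth, monotone, shift-equivariant growth rules with the symmetries of $\mathbb Z^d$, started from slowly varying data, converge to the deterministic KPZ equation. The Cole–Hopf transform linearizes that equation, and our substitution $z\mapsto z^q$ is this transform applied to $\log z$. Liouville theorems for nonlinear averaging operators on $\mathbb Z^d$ appear in [1].

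Our setting has no symmetry and need not have a continuum limit. It also has point sources, near which the nonlinearity is not small. We use Delmotte's heat kernel bounds [9] and follow Moser's route from a Harnack inequality to Hölder continuity [14]. The new ingredient is the flux identity (4) below, together with the barriers built from it.

That a norm constraint selects the parameter of a linear resolvent is familiar from local spectral methods [13]. The saturation of such a constraint is the mechanism of Bose–Einstein condensation and of the spherical model [3]. For $p=1$ on a torus, our transition reduces to a Fourier computation of that kind (§5).

## 4 Label decay and condensation

The proofs of the statements in this section are given in the appendices.

### 4.1 The normalization selects a killing rate

For $\emptyset\ne S\subseteq V$ and $\kappa>0$, let $z=z^{S,\kappa}\ge0$ solve

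$$(1+\kappa)z-T_pz=f,\qquad f=D^{-1/2}\mathbf 1_S. \tag{2}$$

We regard $z$ as a function on $X$, through the hyperedge means $z_e$. Define

$$N(\kappa)=\frac4{\varphi(Y)^2}\sum_j\sum_e w_e\big(z_e^{S_j,\kappa}\big)^2 .$$

**Proposition 4.1.** *Equation (2) has a unique nonnegative solution, which is positive. The function $N$ decreases strictly and continuously from $\infty$ to $0$. For $U=Y$, iteration (1) has exactly one nonnegative fixed point, namely*

$$(F_\star)_{ij}=\frac{\sqrt{\delta_i}\;z_i^{S_j,\kappa_\star}}{\lambda\,\varphi(Y)},\qquad\text{where } N(\kappa_\star)=\lambda^2. \tag{3}$$

*The nonnegative fixed points for the smoothed inputs $(1-\varepsilon)Y+\varepsilon\mathbf 1\mathbf 1^\top$ used in [16] converge to $F_\star$ as $\varepsilon\to0$.*

### 4.2 Decay of a label

For $i\in e$, define

$$t_{ie}=\log\frac{z_i}{z_e},\qquad J_{ie}=w_ez_i^{q-1}(z_i-z_e),\qquad \zeta(t)=\frac{\sinh(pt/2)}{p\sinh(t/2)},\quad \zeta(0)=1 .$$

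We have the elementary identity $z_i^p-z_e^p=p\,(z_iz_e)^{q-1}(z_i-z_e)\,\zeta(t_{ie})$. Therefore (2) and the definition of $z_e$ become

$$\sum_{e\ni i}J_{ie}+\kappa\delta_iz_i^q=\delta_iz_i^{q-1}f_i,\qquad\qquad \sum_{i\in e}J_{ie}\,\zeta(t_{ie})=0. \tag{4}$$

The function $\zeta$ is even, so $\zeta(t)=1+O(t^2)$. Hence the flux $J$, which is approximately a multiple of the gradient of $z^q$, is conserved on each hyperedge up to a cubic error. The next theorem shows that these errors do not accumulate. Put

$$g_\gamma(r)=\Big((1+r)^{2-d}+\frac1{\kappa n}\Big)e^{-\gamma\sqrt\kappa\,r},\qquad \Gamma_\gamma(x)=\sum_{\ell\in S}g_\gamma(|x-\ell|).$$

The kernel $g_\gamma$ describes the linear Green function with killing rate $\kappa$ (Lemma A.1).

**Theorem 4.2.** *Let $S$ be $L$-separated and let $L^{-d}\le\kappa\le1$. Then*

$$c\,\Gamma_C(x)\le\big(z_x^{S,\kappa}\big)^{(p+1)/2}\le C\,\Gamma_c(x)\qquad\text{for all }x\in X .$$

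### 4.3 Condensation

Fix $p$ and $\alpha$, and consider a sequence of labeled hypergraphs whose training sets are $L$-nets with $L\to\infty$. After passing to a subsequence, we may assume that

$$\lambda_c=\lim N(L^{-2})^{1/2}\in[0,\infty]$$

exists. This number does not depend on $\alpha$. Write $r_x$ for the distance from $x$ to $\mathcal T$, and let

$$\sigma=d-\frac{2(d-2)}q=\frac{8-d(3-p)}{p+1}.$$

**Theorem 4.3.**

**(a)** *We have $\lambda_c>0$, and $\lambda_c<\infty$ if and only if $d(3-p)>8$.*

**(b)** *(Localized phase.) If $\lambda<\lambda_c$, then $\kappa_\star$ stays bounded away from zero, and*

$$\|(F_\star)_{i,:}\|\le C'|\mathcal T|^{-1/2}e^{-c'r_i}$$

*with $c',C'>0$ independent of $i$ and $L$. Moreover, for $\lambda\ge C$ and large $L$, we have $\kappa_\star^{-1/2}\asymp\lambda^{2/\sigma}$ if $\sigma>0$, and $\log(2/\kappa_\star)\asymp\lambda^2$ if $\sigma=0$.*

**(c)** *(Condensed phase.) If $\lambda>\lambda_c$, then for large $L$,*

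$$\kappa_\star\asymp(\lambda^2-\lambda_c^2)^{-\frac{p+1}4}\,\rho^{\frac{3-p}4},\qquad \|(F_\star)_{i,:}\|^2\asymp\frac{(1+r_i)^{-\frac{4(d-2)}{p+1}}}{\lambda^2|\mathcal T|}+\frac{1-\lambda_c^2/\lambda^2}{n}.$$

*The share of $\varphi(F_\star)^2$ carried by the hyperedges with $r_e>R$ tends to $1-\lambda_c^2/\lambda^2$ as first $L\to\infty$ and then $R\to\infty$.*

### 4.4 Linearization

To each node $\ell$ we attach a weight that depends only on $H$, $p$ and $\ell$:

$$\nu_\ell=q\Lambda^{-2}\sum_{i\in V}\delta_i\big(z_i^{\{\ell\},\Lambda^{-2}}\big)^q .$$

Let $\nu^S=\sum_{\ell\in S}\nu_\ell\mathbf 1_\ell$, and write $\|v\|_1=\sum_{i\in V}\delta_i|v_i|$.

**Theorem 4.4.** *We have $\nu_\ell\asymp1$. Consider a sequence of instances in which $S$ is $L$-separated, $\kappa\to0$ and $\kappa L^d\to\infty$, and let $z=z^{S,\kappa}$.*

**(a)** *Let $y$ solve the linear label spreading equation $(1+q\kappa)y-T_1y=D^{-1}\nu^S$. Then $\|z^q-y\|_1=o(\|y\|_1)$.*

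**(b)** *Suppose also that $|S|\le A$ and $\kappa\Lambda^2\to0$. Let $\pi$ solve*

$$D(I-T_1)\pi=\nu^S-\bar\nu\,\delta,\qquad\sum_i\delta_i\pi_i=0,\qquad\text{where }\bar\nu=\frac{\sum_{\ell\in S}\nu_\ell}{\sum_i\delta_i}.$$

*Then $\|\pi\|_1/n\asymp\Lambda^{2-d}$. There are numbers $a_0>0$ and $b_0$, depending on the instance, such that $a_0z_i-b_0=\pi_i+o(\Lambda^{2-d})$ for all but $o(n)$ nodes.*

In the condensed phase, $\kappa_\star L^d\to\infty$ and $\kappa_\star L^2\to0$. So (a) applies to every column of $F_\star$, and (b) applies as well when $|\mathcal T|$ is bounded. If $\lambda_c=\infty$, part (a) applies when $\alpha\to1$ slowly enough that $\lambda^2\le N(L^{-2})$.

The matrix $D(I-T_1)$ is the Laplacian of the clique expansion. If $\pi^{(j)}$ is the potential of class $j$ and $s_j$ is the share of that class in $\sum_{\ell\in\mathcal T}\nu_\ell$, then $\pi^{(j)}-s_j\sum_k\pi^{(k)}$ is the score of Poisson learning [4] with label weights $\nu_\ell$. Under (b), these scores are asymptotically affine functions of the rows of $D^{-1/2}F_\star$.

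### 4.5 Details and limitations

Theorem 4.1 of [16] describes the limit of (1) as a fixed point of the unnormalized iteration with the same $\alpha$. That would mean $\kappa_\star=1/\lambda$, and Theorem 4.3(c) shows that this fails in general. We use neither that description nor the variational statement that accompanies it.

Our results concern labels without features, and the smoothing parameter is sent to zero before the hypergraph grows. They describe the embedding and make no claim about classification accuracy. We do not treat the critical value $\lambda=\lambda_c$.

Some geometric assumption is necessary. On the infinite $k$-regular tree, the function equal to $b^r$ at depth $r$ satisfies $z=T_pz$ away from the root exactly when

$$\Big(\frac{1+b^p}2\Big)^{1/p}\Big(k-1+\frac1b\Big)=k .$$

As $k\to\infty$, this equation has a root $b\sim1/((2^{1/p}-1)k)$. The linear decay factor is $1/(k-1)$, which is not comparable to $b^q$ unless $p=1$.

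## 5 Examples

Take a discrete $d$-dimensional torus with its unit cubes as hyperedges. By symmetry, all the weights $\nu_\ell$ are equal. No subsequence is needed in Theorem 4.3: Appendix C gives $\lambda_c=\varphi(g)/\varphi(\mathbf 1_0)$, where $g$ is the positive solution of $g-\mathcal L(g)=\mathbf 1_0$ on $\mathbb Z^d$ that vanishes at infinity. The table includes all five exponents used in the experiments of [16].

| $p$ | decay of a label | dimensions with a transition | $\kappa_\star$ when condensed |
|---|---|---|---|
| $1/4$ | $r^{-8(d-2)/5}$ | $d\ge3$ | $\rho^{11/16}$ |
| $1/2$ | $r^{-4(d-2)/3}$ | $d\ge4$ | $\rho^{5/8}$ |
| $1$ | $r^{-(d-2)}$ | $d\ge5$ | $\rho^{1/2}$ |
| $2$ | $r^{-2(d-2)/3}$ | $d\ge9$ | $\rho^{1/4}$ |
| $3,\,5,\,10$ | $r^{-2(d-2)/(p+1)}$ | none | not applicable |

The row $p=1$ can be checked directly. For one label, Parseval's identity gives $N(\kappa)\asymp n^{-1}\sum_k(\kappa+|k|^2)^{-2}$, where $k$ runs over the frequencies of the torus. The contribution of the nonzero frequencies is uniformly bounded exactly when $d>4$. The zero frequency contributes $1/(n\kappa^2)$, which gives $\kappa_\star\asymp n^{-1/2}$ in the condensed phase.

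## A On the fixed point and the linear diffusion

### A.1 Proof of Proposition 4.1

The map $T_p$ is continuous and one-homogeneous, and it fixes constants. Also, $(T_pz)_i$ is strictly increasing in each coordinate that shares a hyperedge with $i$.

*Comparison principle.* Let $\kappa\ge0$ and $0\le f\not\equiv0$. Suppose that $z\ge0$ and $y>0$ satisfy

$$(1+\kappa)z-T_pz\le f\le(1+\kappa)y-T_py .$$

Then $z/y$ cannot attain a maximum $t>1$. Indeed, at a maximizer $i$,

$$(1+\kappa)ty_i\le(T_pz)_i+f_i\le t(T_py)_i+f_i\le(1+\kappa)ty_i-(t-1)f_i .$$

So $f_i=0$, and $z=ty$ on every hyperedge containing $i$. Connectedness then gives $f\equiv0$, a contradiction.

For $\kappa>0$, the map $z\mapsto(T_pz+f)/(1+\kappa)$ preserves the cube $[0,\max f/\kappa]^V$, so it has a fixed point there. Every nonnegative solution is positive by connectedness. Comparison shows that the solution is unique and decreasing in $\kappa$, and uniqueness gives continuity in $\kappa$. Different values of $\kappa$ give different solutions, so $N$ is strictly decreasing, and $N(\kappa)\to0$ as $\kappa\to\infty$.

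For $\kappa\le0$ there is no nonnegative solution. At a minimum of $z$, the equation would force $f_i=0$ and would force all neighboring nodes to be minima too. By compactness, $N(\kappa)\to\infty$ as $\kappa\to0$.

A matrix $F\ge0$ is fixed by (1) exactly when $\varphi(F)=1$ and

$$(1+\kappa)F-\mathcal L(F)=\frac{U}{\lambda\varphi(U)}$$

for some $\kappa$, in which case $1+\kappa=\varphi(G)/\alpha$. Homogeneity now gives (3). The last assertion follows from uniqueness and the compactness of $\{F\ge0:\varphi(F)=1\}$. ∎

### A.2 Linear estimates

For conductances $a_{xy}\asymp1$ on the edges of $X$, let $\Delta_av(x)=\sum_{y\sim x}a_{xy}(v_x-v_y)$, and let $P_a$ be the transition matrix of the associated walk. We drop the subscript when $a_{ie}=w_e$. We also set $\delta=0$ on $E$.

We rely on one external theorem: ellipticity, volume doubling and the Poincaré inequality imply two-sided Gaussian bounds. This is due to Delmotte [9]; see [2], and see [10, Theorems 5.4 and 5.5] for a version that allows finite and bipartite graphs. Under (H1)–(H3), with $\mathcal V(k)=\min\{k^{d/2},n\}$ and $k\ge1$, it states that

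$$P_a^k(x,y)\le\frac{C}{\mathcal V(k)}e^{-c|x-y|^2/k},\qquad (P_a^k+P_a^{k+1})(x,y)\ge\frac{c}{\mathcal V(k)}e^{-C|x-y|^2/k}, \tag{5}$$

the second bound for $k\ge|x-y|$. The following consequences are standard.

**Lemma A.1.**

**(i)** *The walk moves a distance $r$ within $k$ steps with probability at most $Ce^{-cr^2/k}$.*

**(ii)** *There is a constant $M$ with the following property. If $r\ge1$ and $s\ge0$, and if $v\ge0$ and $\Delta v\ge-s$ on $B(x,Mr)$, then the mean of $v$ on $B(x,r)$ is at most $C(\min_{B(x,r)}v+sr^2)$.*

**(iii)** *There is $\theta\in(0,1)$ with the following property. If $|\Delta v|\le s$ on $X$, then $\operatorname{osc}_Xv\le Cs\Lambda^2$, and for $1\le r\le R$,*
$$\operatorname{osc}_{B(x,r)}v\le C(r/R)^\theta\big(\operatorname{osc}_Xv+sR^2\big).$$

**(iv)** *If $0<\kappa\le1$, and $b\asymp1$ on $V$ and $b=0$ on $E$, then*
$$c\,g_C(|x-y|)\le(\Delta_a+\kappa b)^{-1}(x,y)\le C\,g_c(|x-y|).$$

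*Proof.* (i) Sum the upper bound in (5) outside the ball of radius $r/2$, and use the strong Markov property at the first time the walk has moved a distance $r$.

(ii) Stop the walk at distance $\lfloor Mr\rfloor$ from $x$, and take $k=\lceil4r^2\rceil$. For $y,y'\in B(x,r)$ we have $(P^k+P^{k+1})(y,y')\ge c/\mathcal V(k)$. By the strong Markov property and (5), the paths that reach the stopping distance contribute at most half of this lower bound if $M$ is large. Optional stopping then gives
$$v_y\ge \frac{c}{\mathcal V(k)}\sum_{B(x,r)}v-Csk .$$

(iii) Apply (ii) to $v-\min v$ and to $\max v-v$, with the extrema taken over $B(x,Mr)$, and add. This gives
$$\operatorname{osc}_{B(x,r)}v\le(1-c)\operatorname{osc}_{B(x,Mr)}v+Csr^2 .$$
Take $r=\Lambda$ for the first claim, and iterate for the second.

(iv) The walk visits $V$ at every other step. So the resolvent lies between $c\sum_ke^{-C\kappa k}P_a^k$ and $C\sum_ke^{-c\kappa k}P_a^k$. Let $r=|x-y|$. The upper bound follows from (5) and $\kappa k+r^2/k\ge2\sqrt\kappa\,r$. For the two terms of the lower bound, sum (5) over $k_0\le k\le2k_0+2$, first with $k_0=\min\{(1+r)^2,(1+r)/\sqrt\kappa\}$ and then with $k_0=\max\{1/\kappa,r/\sqrt\kappa\}$. ∎

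From now on, $r_x$ denotes the distance from $x$ to the label set under consideration.

**Lemma A.2.** *Let $S$ be $L$-separated, let $0<\kappa\le1$, and allow the constants to depend on $\gamma$. Then $\sum_V\Gamma_\gamma\asymp\sum_X\Gamma_\gamma\asymp|S|/\kappa$, and*

$$\Gamma_\gamma(x)\le C\Big((1+r_x)^{2-d}+\frac1{\kappa L^d}\Big)e^{-\gamma\sqrt\kappa\,r_x/2}. \tag{6}$$

*If $S$ is an $L$-net, the reverse inequality holds with $c$ in place of $C$ and $\gamma$ in place of $\gamma/2$.*

*Proof.* The first claim follows from (H2) by summing over dyadic shells. For its lower bound, use the first term of $g_\gamma$ if $\kappa\ge\Lambda^{-2}$, and the second term otherwise.

For (6), note that $\Gamma_\gamma(x)\le e^{-\gamma\sqrt\kappa r_x/2}\,\Gamma_{\gamma/2}(x)$. At most one label is at distance less than $L/2$ from $x$. For $R\ge L/2$, at most $C(R/L)^d$ labels are within distance $R$. Now use $|S|\le CnL^{-d}$ and
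$$\sum_{R\text{ dyadic}}(R/L)^dR^{2-d}e^{-c\sqrt\kappa R}\le \frac C{\kappa L^d}.$$

For the reverse inequality, the nearest label supplies the first term. It also supplies the second if $\kappa\ge L^{-2}$. If $\kappa<L^{-2}$, the ball $B(x,2A\kappa^{-1/2})$ contains at least $c\min\{\kappa^{-d/2},n\}L^{-d}$ labels. Each of them contributes at least $c\kappa^{-1}(\kappa^{d/2}+1/n)$. ∎

## B Proof of Theorem 4.2

Write $z=z^{S,\kappa}$, $p_-=\min\{p,1\}$ and $p_+=\max\{p,1\}$. Define

$$\xi_x=\min\{1+r_x,\kappa^{-1/2}\},\qquad \tau_e=\max_{i\in e}|t_{ie}|,\qquad \mu_e=z_e^q\tau_e^2 .$$

**Step 1: rough bounds.** For $i\in e$ we have $z_e\ge|e|^{-1/p}z_i$ and $2z_i\ge w_ez_e/\delta_i$. So adjacent values of $z$ are comparable, and $\tau_e\le C$. Also, $z\ge c$ on $S$.

Use the monotonicity of power means at hyperedges. At nodes, use (2) together with the concavity of $t^{p_-}$ and the convexity of $t^{p_+}$. This gives, on all of $X$,

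$$Pz^{p_-}\le(1+\kappa)z^{p_-},\qquad(\Delta+\kappa\delta)z^{p_+}\le Cz^{p_+-1}\mathbf 1_S. \tag{7}$$

The second inequality and Lemma A.1(iv) give $z^{p_+}\le C(\max z)^{p_+-1}\Gamma_c$. Since $\kappa L^d\ge1$, (6) shows that $\Gamma_c\le C$. Hence

$$z\le C,\qquad z^{p_+}\le C\,\Gamma_c. \tag{8}$$

Iterating the first inequality in (7) $\lceil R^2\rceil$ and $\lceil R^2\rceil+1$ times, and using (5), we get

$$\sum_{B(x,R)}z^{p_-}\le CR^dz_x^{p_-}\qquad(1\le R\le\kappa^{-1/2}). \tag{9}$$

If $1+r_x\le\kappa^{-1/2}$, take $R=1+r_x$, so that the ball contains a label. Otherwise $\kappa=\xi_x^{-2}$. In both cases,

$$z_x+\kappa\ge c\,\xi_x^{-d/p_-}. \tag{10}$$

**Step 2: the logarithmic gradient decays.** We show that, after decreasing $\theta$ if necessary,

$$\tau_e\le C\xi_e^{-\theta}. \tag{11}$$

Fix $x\in X$. Since $\tau_e\le C$, we may assume that $\xi_x$ is large. Let $R=\xi_x/2$. The ball $B(x,R)$ contains no label, so $z^{p_+}$ is subharmonic there.

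Choose $y\in B(x,R)$ to maximize $(R-|x-y|)^dz_y^{p_-}$, and put $h=(R-|x-y|)/2$. Then $z^{p_-}\le2^dz_y^{p_-}$ on $B(y,h)$. We claim that

$$h^dz_y^{p_-}\le C\sum_{B(x,R)}z^{p_-}. \tag{12}$$

This is clear for bounded $h$. For large $h$, run the walk from $y$ for $\lfloor\eta h^2\rfloor$ steps, stopping it at distance $\lfloor h\rfloor$ from $y$. Subharmonicity, Lemma A.1(i) and (5) give

$$z_y^{p_+}\le Ce^{-c/\eta}z_y^{p_+}+C\eta^{-d/2}h^{-d}z_y^{p_+-p_-}\sum_{B(y,h)}z^{p_-}.$$

Taking $\eta$ to be a small constant proves (12).

By (9), (12) and the choice of $y$, we have $z\le Cz_x$ on $B(x,\xi_x/4)$. The function $x\mapsto\xi_x$ is 1-Lipschitz, so we may exchange the roles of $x$ and any point of $B(x,\xi_x/8)$. Thus $z\asymp z_x$ on that ball.

Put $\tilde z=z/z_x$. Let $r\ge1$ satisfy $Mr\le\xi_x/8$, and let $m_-,m_+$ be the minimum and maximum of $\tilde z$ on $B(x,Mr)$. On this ball,

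$$\tilde z^{p_-}-m_-^{p_-}\asymp\tilde z-m_-,\qquad m_+^{p_+}-\tilde z^{p_+}\asymp m_+-\tilde z .$$

By (7), both left-hand sides satisfy $\Delta v\ge-C\kappa$ there. Apply Lemma A.1(ii) to both and add. Since $\kappa\le\xi_x^{-2}$,

$$\operatorname{osc}_{B(x,r)}\tilde z\le(1-c)\operatorname{osc}_{B(x,Mr)}\tilde z+C(r/\xi_x)^2 .$$

Iterating down to $r=1$, with $x=e$, proves (11).

**Step 3: giving the flux error a sign.** Let $\theta_1=\theta p_-/(2d)$. For a large constant $K$, put

$$\beta=K\kappa^{\theta_1},\qquad \omega_x=z_x^{\beta}\exp\big(Kz_x^{\theta_1}/\theta_1\big).$$

As a function of $\log z$, the quantity $\log\omega$ has derivative $K(z^{\theta_1}+\kappa^{\theta_1})$. Hence $\log(\omega_i/\omega_e)$ has the sign of $t_{ie}$. By (10) and (11),

$$|\log(\omega_i/\omega_e)|\ge cK|t_{ie}|\,\xi_e^{-\theta/2},\qquad|\log\zeta(t_{ie})|\le Ct_{ie}^2\le C|t_{ie}|\,\xi_e^{-\theta},$$

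with $c,C$ independent of $K$. Fix $K$ so that $|\log\zeta(t_{ie})|\le\frac12|\log(\omega_i/\omega_e)|$ always holds. By (8), $\omega\asymp z^\beta$.

The flux $J_{ie}$ has the sign of $t_{ie}$, and $|J_{ie}|\asymp z_e^q|t_{ie}|$. So the second identity in (4) gives, for either choice of sign,

$$\pm\sum_{i\in e}\omega_i^{\pm1}J_{ie}=\pm\,\omega_e^{\pm1}\sum_{i\in e}J_{ie}\Big[(\omega_i/\omega_e)^{\pm1}-\zeta(t_{ie})\Big]\ge c\,\omega_e^{\pm1}\mu_e\,\xi_e^{-\theta/2}\ge0. \tag{13}$$

**Step 4: comparison with two linear equations.** Suppose first that $\kappa\le\kappa_0$, where the constant $\kappa_0$ is small enough that $\beta\le q/2$. Define

$$u^\pm=z^{q\pm\beta},\qquad a^\pm_{ie}=\frac{\omega_i^{\pm1}J_{ie}}{u_i^\pm-u_e^\pm},\qquad b^\pm=\delta\,\omega^{\pm1}z^{\mp\beta},$$

with $a_{ie}^\pm=1$ when $z_i=z_e$. Adjacent values of $z$ are comparable, so $a^\pm\asymp1$. Also $b^\pm\asymp1$ on $V$.

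At a node $i$, the first identity in (4) gives

$$(\Delta_{a^\pm}+\kappa b^\pm)u^\pm(i)=\delta_i\,\omega_i^{\pm1}z_i^{q-1}f_i\asymp\mathbf 1_S(i).$$

At a hyperedge $e$, we have $\Delta_{a^\pm}u^\pm(e)=-\sum_{i\in e}\omega_i^{\pm1}J_{ie}$. By (13), this is nonpositive for $u^+$ and nonnegative for $u^-$. Lemma A.1(iv) therefore gives

$$z^{q+\beta}\le C\,\Gamma_c,\qquad z^{q-\beta}\ge c\,\Gamma_C. \tag{14}$$

It remains to remove $\beta$. Since $1+r\le\kappa^{-1/2}e^{\sqrt\kappa r}$, the second bound implies $z_x^{q-\beta}\ge c\kappa^{d/2}e^{-C\sqrt\kappa r_x}$. As $\beta\log(1/\kappa)\le C$, we obtain

$$z_x^\beta\ge c\,e^{-C\beta\sqrt\kappa\,r_x}. \tag{15}$$

The constants in (14) and (15) do not change when $\kappa_0$ is decreased, and every label is at distance at least $r_x$ from $x$. So for small $\kappa_0$, the factor in (15) can be absorbed into the exponentials in (14). This proves the theorem for $\kappa\le\kappa_0$.

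For $\kappa_0\le\kappa\le1$, Step 1 and (6) give $ce^{-Cr_x}\le z_x^q\le Ce^{-cr_x}$. By (6), the left side is at least $c\,\Gamma_\gamma(x)$ for a large constant $\gamma$. Keeping only the nearest label, the right side is at most $C\,\Gamma_\gamma(x)$ for a small constant $\gamma$. ∎

We record an energy bound for use in Appendix D.

**Lemma B.1.** *If also $\kappa\le\kappa_0$, then $\sum_e\mu_e\,\xi_e^{-\theta/2}\le C|S|$.*

*Proof.* Multiply the first identity in (4) by $\omega_i$, sum over $i$, and use (13). This gives
$$\sum_e\omega_e\mu_e\xi_e^{-\theta/2}\le C|S| .$$
By (15), $\omega_e\ge c$ whenever $\sqrt\kappa\,r_e\le1/\beta$. By Theorem 4.2 and Lemma A.2, the sum of $\mu_e$ over the other hyperedges is at most $Ce^{-c/\beta}|S|/\kappa\le C|S|$. ∎

## C Proof of Theorem 4.3

We first show that the profile near a label becomes independent of $\kappa$ and of the other labels. Call a sequence of pairs $(S,\kappa)$ *dilute* if $S$ is $L$-separated, $\kappa\to0$ and $\kappa L^d\to\infty$.

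**Lemma C.1.** *Let $(S,\kappa)$ and $(S',\kappa')$ be dilute sequences on the same hypergraphs, possibly with different separations. For each fixed $R$, we have $z^{S,\kappa}-z^{S',\kappa'}\to0$ on $B(\ell,R)$, uniformly in $\ell\in S\cap S'$.*

*Proof.* Take any sequence of such labels $\ell$. By (H1), (8) and a diagonal argument, every subsequence has a further subsequence along which the weighted hypergraphs rooted at $\ell$ converge locally, and the two solutions converge pointwise to positive functions $z,z'$. Both limits solve $z-T_pz=\delta_\ell^{-1/2}\mathbf 1_\ell$. By Theorem 4.2 and (6), both vanish at infinity. It suffices to show that $z=z'$.

For $\eta>0$, let $\Psi(t)=(t^{p_-}+\eta^{p_-})^{1/p_-}$. We have $T_p\Psi(z)\le\Psi(T_pz)$. For $p\ge1$, this is Minkowski's inequality. For $p<1$, it holds because $\Psi$ commutes with the $p$-mean and is concave. Since $\Psi'\ge1$ and $z\ge T_pz$,

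$$\Psi(z)-T_p\Psi(z)\ge\Psi(z)-\Psi(T_pz)\ge z-T_pz .$$

The ratio $z'/\Psi(z)$ vanishes at infinity, so it attains its maximum. The comparison principle of §A.1 gives $z'\le\Psi(z)$. Let $\eta\to0$, and then exchange $z$ and $z'$. ∎

Let $Z_x^2=\sum_j(z_x^{S_j,\kappa})^2$. The number of classes is bounded, so $Z^q\asymp\sum_j(z^{S_j,\kappa})^q$. Apply Theorem 4.2 to each class, and Lemma A.2 to $\mathcal T$. For $L^{-d}\le\kappa\le1$, this gives

$$c\,e^{-C\sqrt\kappa r_x}\le\frac{Z_x^2}{(1+r_x)^{\sigma-d}+(\kappa L^d)^{-2/q}}\le C\,e^{-c\sqrt\kappa r_x}. \tag{16}$$

Since $\varphi(Y)^2\asymp|\mathcal T|$, we have $N(\kappa)\asymp|\mathcal T|^{-1}\sum_eZ_e^2$. Also, for $1\le R\le AL$, the number of hyperedges with $r_e\le R$ is $\asymp|\mathcal T|R^d$.

**Part (a).** For $L^{-2}\le\kappa\le1$, the second term in the denominator of (16) is at most $C$ times the first. Dyadic summation gives

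$$N(\kappa)\asymp\sum_{k\ge0:\ 2^k\le\kappa^{-1/2}}2^{k\sigma}. \tag{17}$$

Thus $N(L^{-2})\ge c$. This quantity stays bounded if $\sigma<0$, and it tends to infinity otherwise.

For the remaining parts, we need two more estimates in the case $\sigma<0$. Split $N=N^{\le R}+N^{>R}$ according to whether $r_e\le R$. Put $Q(\kappa)=L^d(\kappa L^d)^{-2/q}$, so that $Q(L^{-2})=L^\sigma\to0$. For fixed $R$ and large $L$, (16) gives

$$c\,Q(\kappa)\le N^{>R}(\kappa)\le C\big(R^\sigma+Q(\kappa)\big)\qquad(L^{-d}\le\kappa\le L^{-2}). \tag{18}$$

Now let $\kappa\to0$ and $\kappa L^d\to\infty$, and compare the rates $\kappa$ and $L^{-2}$ on a ball $B(\ell,R)$ with $\ell\in\mathcal T$. The solutions for the class of $\ell$ differ by $o(1)$, by Lemma C.1. The solutions for the other classes are $o(1)$, by Theorem 4.2 and (6). Both estimates are uniform in $\ell$. Hence $N^{\le R}(\kappa)=N^{\le R}(L^{-2})+o(1)$, and (18) yields

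$$N^{\le R}(\kappa)=\lambda_c^2+O(R^\sigma)+o(1). \tag{19}$$

**Part (b).** If $\lambda<\lambda_c$, then $\kappa_\star>L^{-2}$ for large $L$. Suppose that $\kappa_\star\to0$ along a subsequence. If $\sigma\ge0$, then (17) gives $N(\kappa_\star)\to\infty$. If $\sigma<0$, then (19) gives $\liminf N(\kappa_\star)\ge\lambda_c^2$. Both contradict $N(\kappa_\star)=\lambda^2$.

So $\kappa_\star\ge\kappa_1$ for some fixed $\kappa_1\in(0,1]$. The exponential bound follows from (3), monotonicity in $\kappa$, and (16) at $\kappa_1$. For $\lambda\ge C$ we have $\kappa_\star\le1$, and (17) gives the two remaining estimates.

**Part (c).** If $\lambda>\lambda_c$, then $\sigma<0$, and $\kappa_\star<L^{-2}$ for large $L$. Define $\kappa_2$ by $Q(\kappa_2)=C_2\lambda^2$, with $C_2$ a large constant. Then $\kappa_2L^d\to\infty$, and $\kappa_2<L^{-2}$ for large $L$. By (18), $N(\kappa_2)>\lambda^2$, so $\kappa_\star>\kappa_2$. Thus (19) applies at $\kappa_\star$, and

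$$N^{>R}(\kappa_\star)=\lambda^2-\lambda_c^2+O(R^\sigma)+o(1).$$

Dividing by $\lambda^2$ gives the share of the energy stated in (c).

Comparing with (18) for a large fixed $R$ gives $Q(\kappa_\star)\asymp\lambda^2-\lambda_c^2$. We have $\kappa=Q(\kappa)^{-q/2}L^{-d(1-q/2)}$ and $1-q/2=(3-p)/4$, which gives the estimate for $\kappa_\star$. Finally, $\sqrt{\kappa_\star}\,r_i\le A$, so (3) and (16) give the estimate for the rows of $F_\star$. ∎

## D Proof of Theorem 4.4

Theorem 4.2 and Lemma A.2, applied to a single label with $L=\Lambda$, give $\nu_\ell\asymp1$.

Let $u=z^q$ and $\xi=\min\{1+\Lambda,\kappa^{-1/2}\}$. Then $\xi_e\le\xi$, and $\xi\to\infty$. Call $v:X\to\mathbb R$ a *test function* if $|v|\le1$ and $|v_x-v_y|\le(|x-y|/\xi)^\theta$ for all $x,y$. With the standard inner product on $\mathbb R^X$, we claim that, uniformly over test functions,

$$\big\langle v,(\Delta+q\kappa\delta)u-\nu^S\big\rangle=o(|S|). \tag{20}$$

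Put $m_e=-q\sum_{i\in e}J_{ie}$. By (4) and (11),

$$|m_e|=q\Big|\sum_{i\in e}J_{ie}\big(\zeta(t_{ie})-1\big)\Big|\le C\mu_e\,\xi_e^{-\theta}.$$

Taylor's formula gives $w_e(u_i-u_e)=qJ_{ie}+O(\mu_e)$. Summing by parts and using (4), we obtain

$$\langle v,(\Delta+q\kappa\delta)u\rangle=q\sum_{\ell\in S}\delta_\ell z_\ell^{q-1}f_\ell v_\ell+\sum_em_ev_e+O\Big(\sum_e\mu_e\max_{i\in e}|v_i-v_e|\Big). \tag{21}$$

Assign to each hyperedge $e$ a nearest label $\ell(e)$, and set

$$\tilde\nu_\ell=q\,\delta_\ell z_\ell^{q-1}f_\ell+\sum_{e:\ \ell(e)=\ell}m_e .$$

A test function satisfies $|v_e-v_{\ell(e)}|\le2(\xi_e/\xi)^\theta$. By (21) and Lemma B.1,

$$\Big|\langle v,(\Delta+q\kappa\delta)u\rangle-\sum_{\ell\in S}\tilde\nu_\ell v_\ell\Big|\le C\xi^{-\theta}\sum_e\mu_e\le C\xi^{-\theta/2}|S| .$$

Next, (21) with $v=1$ shows that $\nu_\ell$ is exactly the quantity $\tilde\nu_\ell$ of the dilute instance $(\{\ell\},\Lambda^{-2})$.

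Fix $R$. By Lemma B.1, eventually $\sum_{r_e>R}|m_e|\le CR^{-\theta/2}|S|$. For each single-label instance, the corresponding sum is at most $CR^{-\theta/2}$. The remaining terms of $\tilde\nu_\ell$ and $\nu_\ell$ are given by the same continuous function of the weights and of the solution on $B(\ell,R+1)$. On this ball, the solutions take values in a fixed compact subset of $(0,\infty)$. By Lemma C.1, these terms differ by $o(1)$, uniformly in $\ell$. Letting $R\to\infty$ gives $\sum_{\ell\in S}|\tilde\nu_\ell-\nu_\ell|=o(|S|)$, which proves (20).

**Part (a).** Extend $y$ to $E$ by arithmetic means. Then $(\Delta+q\kappa\delta)y=\nu^S$, and so $\|y\|_1\asymp|S|/\kappa$.

Given $h:V\to[-1,1]$, let $v=(\Delta+q\kappa\delta)^{-1}(\delta h)$. The maximum principle gives $|v|\le1/(q\kappa)$, and hence $|\Delta v|\le C$. By Lemma A.1(iii) with $R=\xi$, the function $c\kappa v$ is a test function. Thus (20) gives

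$$\sum_i\delta_ih_i(u_i-y_i)=o(|S|/\kappa).$$

Take $h=\operatorname{sign}(u-y)$.

**Part (b).** Extend $\pi$ to $E$ by arithmetic means, so that $\Delta\pi=\nu^S-\bar\nu\delta$. Let $\bar u$ and $\bar h$ denote degree-weighted means over $V$.

Given $h:V\to[-1,1]$, let $v$ solve $\Delta v=\delta(h-\bar h)$ with $\sum_i\delta_iv_i=0$. By Lemma A.1(iii), $c\Lambda^{-2}v$ is a test function. Moreover,

$$\langle v,\Delta u\rangle=\sum_i\delta_ih_i(u_i-\bar u),\qquad\langle v,\nu^S\rangle=\sum_i\delta_ih_i\pi_i,\qquad|\langle v,\delta u\rangle|\le C\Lambda^2\|u-\bar u\|_1 .$$

The second identity gives $\|\pi\|_1\le C\Lambda^2$. From (20) we obtain

$$\|u-\bar u-\pi\|_1\le C\kappa\Lambda^2\|u-\bar u\|_1+o(\Lambda^2).$$

Since $\kappa\Lambda^2\to0$, it follows that $\|u-\bar u\|_1=O(\Lambda^2)$ and $\|u-\bar u-\pi\|_1=o(\Lambda^2)$.

For the lower bound on $\|\pi\|_1$, fix $\ell\in S$, let $R=\eta\Lambda$, and put $v=(\Delta+R^{-2}\delta)^{-1}(\delta\mathbf 1_{B(\ell,R)})$. Then $0\le v\le R^2$, $|\Delta v|\le\delta$ and $\sum_i\delta_iv_i\le CR^{d+2}$. Lemma A.1(iv) gives $v_\ell\ge cR^2$. Therefore

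$$\|\pi\|_1\ge\langle v,\Delta\pi\rangle\ge cR^2-CR^{d+2}/n .$$

The right side is of order $\Lambda^2$ when $\eta$ is a small constant.

Finally, $\bar u\asymp1/(\kappa n)$ by Theorem 4.2 and Lemma A.2. By Markov's inequality, all but $o(n)$ nodes satisfy both

$$u_i-\bar u=\pi_i+o(\Lambda^{2-d})\qquad\text{and}\qquad|u_i-\bar u|\le(\kappa\Lambda^2)^{-1/4}\Lambda^{2-d}.$$

At these nodes $u_i/\bar u\to1$, and Taylor's formula gives

$$q\,\bar u^{\,1-1/q}z_i-q\,\bar u=u_i-\bar u+O\big((u_i-\bar u)^2/\bar u\big)=\pi_i+o(\Lambda^{2-d}).\qquad∎$$
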